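# Sharp Exponents for the Worst-Case Convergence Rate of SIFt-RLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to polynomial factors, how slowly subspace of information forgetting recursive least squares (SIFt-RLS) can converge when estimating fixed parameters without noise. Consider $n\ge3$ parameters, $p$ measurements per step, a fixed forgetting factor $\lambda$, a truncation threshold $\varepsilon$, and persistently exciting filtered regressors with lower bound $\alpha$, upper bound $\beta$, and window $N$. For $N\ge n^2$, $\alpha\le\beta/(9n)$, and $\varepsilon\le\beta/3$, the worst-case exponential rate is shown to be

$$\frac{\alpha}{\beta}\max\Big\{\sqrt{\varepsilon/\beta},\ \lambda^{\frac{dN}{2d+2}}\Big\},\qquad d=\min\{p,n-2\},$$

up to a factor that is polynomial in $N$ if $p\le n-2$ and polynomial in $N\beta/\alpha$ otherwise. For small thresholds, the time constant can thus be exponentially large in $N$, although exponential forgetting converges on the same data at rate $\log(1/\lambda)$. This exponential slowdown cannot occur with two parameters. The slow regressor sequences are explicit and periodic. They also stall variable-rate and nonuniform forgetting in the information subspace, provided that the forgetting factors stay in a fixed compact subinterval of $(0,1)$.

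*Key words:* Recursive Identification; Parameter Estimation; Directional Forgetting; Persistent Excitation; Convergence Rate

## 1 Introduction

Recursive least squares (RLS) must discount old data in order to keep adapting. Exponential forgetting discounts all directions equally and converges exponentially under persistent excitation [1], but its covariance matrix can grow without bound when excitation is lost [2]. Two-sided covariance bounds have therefore become a standard design goal [3]. For a large family of forgetting algorithms, such bounds and persistent excitation together imply exponential stability [4, 5].

Directional forgetting algorithms address windup by letting the regressor decide what is discounted [2, 6–9]. Cao and Schwartz [8] did so for scalar measurements by splitting the information matrix into two parts. Lai and Bernstein [10] extended this method to vector measurements under the name SIFt-RLS. They proved explicit covariance bounds that require no excitation and have the same form as those of exponential forgetting with excitation at every step. They also proved exponential stability under persistent excitation, and they proposed variable-rate and nonuniform forgetting in the information subspace as extensions. More recently, eigenvalue bounds for a related continuous-time scheme were obtained in [11].

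These results leave open how fast SIFt-RLS converges. The stability theorem of [10] states no rate. It rests on the general theory of [5], whose explicit robustness constant [5, (29)] is of order $N^2(\beta/\alpha)(\beta/\varepsilon)^3$ once the covariance bounds of SIFt-RLS are inserted. The closest result known to us concerns continuous-time gradient estimators. For these, Chitour, Mason, and Prandi [12] determined the worst rate in each fixed dimension up to a constant, and it is a rational function of the excitation bounds and the window. We ask their question for SIFt-RLS.

This work shows that the resemblance between SIFt-RLS and exponential forgetting does not extend to the convergence rate. We begin by constructing, for $n\ge3$, periodic regressor sequences on which the estimate of one parameter stagnates. For small $\varepsilon$, the stagnation lasts for a number of steps that is exponential in $N$. On the same data, even RLS with no forgetting reduces the error tenfold in $O(N)$ steps, with the other quantities held fixed. The construction covers scalar measurements, and hence the algorithm of [8].

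Next, we prove that no bounded, persistently exciting sequence is substantially worse. The time constant grows at most as $\sqrt{\beta/\varepsilon}$, and the construction attains the exact exponent in $N$ for every $n\ge3$ and every $p$. For $n=2$, the time constant is polynomially bounded uniformly in $\varepsilon$. Finally, we show that even the best threshold leaves a worst-case time constant of at least order $(\beta/\alpha)^{3/2}$ when $n\ge3$ and the window is at least logarithmically long.

Several ingredients are borrowed. The decomposition in [8, 10] is an instance of the shorted operator [13]. The quadratic Lyapunov function is that of [1, 4, 5], telescoping determinants are familiar from [14], and comparison with a moving reference vector is standard in online learning [15]. The square-root law was suggested by the Kalman filter interpretation of forgetting [16].

### 1.1 Notation and Terminology

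The columns of the identity matrix $I_n$ are $e_1,\dots,e_n$. The eigenvalues of a symmetric matrix $A$ are $\boldsymbol\lambda_1(A)\ge\dots\ge\boldsymbol\lambda_n(A)$, and $\rho(\cdot)$ is the spectral radius. We write $A\preceq A'$ if $A'-A$ is positive semidefinite. The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|x\|_A^2\triangleq x^{\rm T}Ax$. Time intervals consist of integers. The letters $c$ and $C$ denote positive constants that depend only on $n$ and $\lambda$ and may change from line to line.

**Definition 1.** A regressor sequence $(\phi_k)_{k=0}^\infty$ is **persistently exciting** with **lower bound** $\alpha>0$ and **window** $N\ge1$ if $\sum_{i=k}^{k+N-1}\phi_i^{\rm T}\phi_i\succeq\alpha I_n$ for all $k\ge0$. It has **upper bound** $\beta$ if $\phi_k^{\rm T}\phi_k\preceq\beta I_n$ for all $k\ge0$.

As in [5], the sum has $N$ terms. The corresponding sum in [10] has $N+1$.

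## 2 Exponential Forgetting and SIFt-RLS

Throughout, $y_k=\phi_k\theta$, where $\phi_k\in\mathbb R^{p\times n}$ and $\theta\in\mathbb R^n$ is fixed. The estimation error is $x_k\triangleq\theta_k-\theta$. The initial information matrix $R_0$ is positive definite, and $P_k\triangleq R_k^{-1}$.

For later comparison, Proposition 1 records the standard error bounds for

$$R_{k+1}=\lambda R_k+\phi_k^{\rm T}\phi_k,\qquad \theta_{k+1}=\theta_k+P_{k+1}\phi_k^{\rm T}(y_k-\phi_k\theta_k).\tag{1}$$

**Proposition 1.** *Let $(\phi_k)$ be persistently exciting with lower bound $\alpha$ and window $N$, and let $k\ge N$. Under (1),*

$$\|x_k\|\le\frac{\lambda^{k-N+1}}{\alpha}\|R_0x_0\|\ \text{ if }\lambda\in(0,1),\qquad \|x_k\|\le\frac{\|R_0x_0\|}{\alpha\lfloor k/N\rfloor}\ \text{ if }\lambda=1.$$

**Proof.** We have $R_kx_k=\lambda^kR_0x_0$. In the two cases, $R_k\succeq\alpha\lambda^{N-1}I_n$ and $R_k\succeq\alpha\lfloor k/N\rfloor I_n$, respectively. ∎

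Next, we recall SIFt-RLS [10], with $\lambda\in(0,1)$ and $\varepsilon>0$. Let the columns of $\bar U_k$ be the $q_k\le\min\{p,n\}$ left singular vectors of $\phi_k$ whose singular values are at least $\sqrt\varepsilon$. The filtered data are $\bar\phi_k\triangleq\bar U_k^{\rm T}\phi_k$ and $\bar y_k\triangleq\bar U_k^{\rm T}y_k$. The row space $S_k$ of $\bar\phi_k$ is the *information subspace*. The algorithm is

$$R_k^\parallel\triangleq R_k\bar\phi_k^{\rm T}(\bar\phi_kR_k\bar\phi_k^{\rm T})^{-1}\bar\phi_kR_k,\qquad R_k^\perp\triangleq R_k-R_k^\parallel,\tag{2}$$

$$\bar R_k=R_k^\perp+\lambda R_k^\parallel,\tag{3}$$

$$R_{k+1}=\bar R_k+\bar\phi_k^{\rm T}\bar\phi_k,\qquad\theta_{k+1}=\theta_k+P_{k+1}\bar\phi_k^{\rm T}(\bar y_k-\bar\phi_k\theta_k).\tag{4}$$

If $q_k=0$, all terms containing $\bar\phi_k$ are zero.

Completing the square gives

$$v^{\rm T}R_k^\perp v=\min_{u\in S_k}\|v-u\|_{R_k}^2.\tag{5}$$

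Thus $R_k^\perp$ is positive semidefinite and vanishes on $S_k$, and $\lambda R_k\preceq\bar R_k\preceq R_k$. Since $P_kR_k^\parallel$ is idempotent of rank $q_k$,

$$\det\bar R_k=\lambda^{q_k}\det R_k,\qquad \bar P_k\triangleq\bar R_k^{-1}=P_k+\frac{1-\lambda}{\lambda}\bar\phi_k^{\rm T}(\bar\phi_kR_k\bar\phi_k^{\rm T})^{-1}\bar\phi_k.\tag{6}$$

We also use Theorem 3 of [10], which states that, if $(\phi_k)$ has upper bound $\beta$, then, for all $k\ge0$,

$$\min\Big\{\frac{\varepsilon}{1-\lambda},\boldsymbol\lambda_n(R_0)\Big\}I_n\preceq R_k\preceq\max\Big\{\frac{\beta}{1-\lambda},\boldsymbol\lambda_1(R_0)\Big\}I_n.\tag{7}$$

**Definition 2.** A sequence $(\phi_k)\subset\mathbb R^{p\times n}$ is **admissible** if it has upper bound $\beta$ and $(\bar\phi_k)$ is persistently exciting with lower bound $\alpha$ and window $N$. Given $R_0$, the **rate** of SIFt-RLS on a regressor sequence is

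$$\mu\triangleq\inf_{x_0\ne0}\ \liminf_{k\to\infty}\ -\frac1k\log\|x_k\|,$$

and $1/\mu$ is the **time constant**. The **worst-case rate** $\mu_*$ is the infimum of $\mu$ over all admissible sequences.

## 3 Error Dynamics of SIFt-RLS

This section collects the inequalities used in the rest of the paper. The first two lemmas hold when (3) is replaced by any symmetric $\bar R_k$ satisfying

$$R_k^\perp+\lambda_0R_k^\parallel\preceq\bar R_k\preceq R_k^\perp+\lambda R_k^\parallel,\tag{8}$$

where $0<\lambda_0\le\lambda<1$. Condition (8) permits variable-rate and nonuniform forgetting in the information subspace, and $\bar R_k$ may depend on the measurements. SIFt-RLS is the case $\lambda_0=\lambda$.

Define

$$z_k\triangleq R_kx_k,\qquad V_k\triangleq x_k^{\rm T}z_k,\qquad\Delta_k\triangleq x_{k+1}-x_k,\qquad F_k\triangleq R_k-\bar R_k,$$

$$f_k\triangleq\|x_k\|_{F_k}^2,\qquad h_k\triangleq\|\Delta_k\|_{\bar R_k}^2+\|\bar\phi_kx_{k+1}\|^2.$$

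Lemma 1 shows that $f_k$ and $h_k$ are the amounts by which forgetting and the new measurement decrease $V_k$.

**Lemma 1.** *Assume (4) and (8). Then $z_{k+1}=\bar R_kx_k=z_k-F_kx_k$, and*

$$V_k-V_{k+1}=f_k+h_k,\tag{9}$$

$$(e_1^{\rm T}\Delta_k)^2\le h_k\,e_1^{\rm T}(\bar P_k-P_{k+1})e_1.\tag{10}$$

**Proof.** By (4), $R_{k+1}x_{k+1}=\bar R_kx_k$. Hence, for all $w\in\mathbb R^n$,

$$\|x_k-w\|_{\bar R_k}^2+\|\bar\phi_kw\|^2=\|x_{k+1}-w\|_{R_{k+1}}^2+h_k.\tag{11}$$

Indeed, the two sides have the same quadratic and linear terms in $w$, and they agree at $w=x_{k+1}$. Setting $w=0$ gives (9) and $h_k=z_{k+1}^{\rm T}(\bar P_k-P_{k+1})z_{k+1}$. Since $\Delta_k=-(\bar P_k-P_{k+1})z_{k+1}$ and $\bar P_k\succeq P_{k+1}$, the Cauchy–Schwarz inequality gives (10). ∎

Next, Lemma 2 compares the error with a reference vector that moves within the information subspace.

**Lemma 2.** *Assume (4) and (8), and let $w_{k+1}-w_k\in S_k$. Then*

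$$\|x_{k+1}-w_{k+1}\|_{R_{k+1}}^2+h_k\le\|x_k-w_k\|_{R_k}^2+\frac{\lambda}{1-\lambda}\|w_{k+1}-w_k\|_{R_k}^2+\|\bar\phi_kw_{k+1}\|^2.$$

**Proof.** Let $v\triangleq x_k-w_k$ and $u\triangleq w_{k+1}-w_k$. Since $R_k^\perp u=0$,

$$\|v-u\|_{\bar R_k}^2\le\|v\|_{R_k^\perp}^2+\lambda\|v-u\|_{R_k^\parallel}^2\le\|v\|_{R_k}^2+\frac{\lambda}{1-\lambda}\|u\|_{R_k}^2.$$

The last step uses $(r+s)^2\le r^2/\lambda+s^2/(1-\lambda)$. Now apply (11) with $w=w_{k+1}$. ∎

### 3.1 Properties under Persistent Excitation

We now return to (3). Lemma 3 shows that the influence of $R_0$ on the information matrix disappears.

**Lemma 3.** *Let $(\phi_k)$ be admissible. Any two sequences $(R_k)$ and $(R_k')$ generated by SIFt-RLS from $(\phi_k)$ satisfy $R_k-R_k'\to0$. Moreover, there exists $k_0$ such that, for all $k\ge k_0$,*

$$\max\{\varepsilon,\alpha\lambda^N\}I_n\preceq R_k\preceq BI_n,\qquad B\triangleq\frac{2\beta}{1-\lambda}.\tag{12}$$

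*Finally, $\mu\le\log(1/\lambda)$.*

**Proof.** See Appendix B. ∎

Lemma 4 applies persistent excitation twice, to $z_k$ and to $x_k$. Only the second bound depends on how small the information matrix can become. Since $V_k\le\|x_k\|\|z_k\|$, this dependence enters the rate through a square root.

**Lemma 4.** *Let $(\phi_k)$ be admissible, let $N=L+M$ with integers $L\ge0$ and $M\ge1$, and let $k\ge k_0+L$. Define $D\triangleq V_{k-L}-V_{k+M}$ and*

$$g_i\triangleq\frac{\det R_{i+1}}{\det\bar R_i},\qquad G_k\triangleq\prod_{i=k}^{k+M-1}g_i,\qquad K_k\triangleq\min\Big\{\frac{\beta}{\lambda\varepsilon},\ \max\{\lambda^{-L},G_k\}\Big\}.$$

*Then*

$$\alpha\|z_k\|^2\le2N^2B^2D,\tag{13}$$

$$\alpha\|x_k\|^2\le2N^2K_kD.\tag{14}$$

*Moreover, (13) holds with $z_k$ replaced by $z_t$ for every $t\in[k-L,k+M]$.*

**Proof.** See Appendix B. ∎

## 4 A Slow Regressor Sequence

To motivate the construction, note that the forgetting step (3) depends on the row space of $\bar\phi_k$ but not on its magnitude. Weak regressors can therefore erase nearly all information about selected parameters. When a strong regressor arrives, its residual is attributed to these parameters, and the other estimates hardly move.

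### 4.1 Construction

Let $n\ge3$, $d\triangleq\min\{p,n-2\}$, $\delta\in(0,1]$, and $0<\varepsilon\le\beta/3$. Choose an integer $\ell\ge n$, and let $\ell_0\triangleq\ell-n+d$. For all $i\ge0$, define

$$j_i\triangleq2+(i\bmod d),\qquad v_i\triangleq(-1)^{\lfloor i/d\rfloor}\delta e_1+e_{j_i}+e_n.$$

The *slow sequence* consists of blocks of $\ell$ steps. Block $i\ge0$ has three parts:

1. *Erasing:* The regressor $\sqrt\varepsilon\,[e_2\ \cdots\ e_{d+1}]^{\rm T}$ is applied $\ell_0$ times.
2. *Shielding:* The regressors $\sqrt{\beta/3}\,e_{d+2}^{\rm T},\dots,\sqrt{\beta/3}\,e_n^{\rm T}$ are applied once each, in this order.
3. *Probing:* The regressor $\sqrt{\beta/3}\,v_i^{\rm T}$ is applied once.

Each regressor is padded with zeros to $p$ rows. The sequence has period $2d\ell$ and upper bound $\beta$, and none of its nonzero singular values is truncated. Only the probes involve the first parameter. Shielding makes $v_i^{\rm T}R_kv_i$ large, which by (6) limits how much a probe increases the covariance of that parameter.

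**Proposition 2.** *If $3d\delta^2\le1$, then the slow sequence is persistently exciting with lower bound $\beta\delta^2/3$ and window $(d+1)\ell$.*

**Proof.** Any $(d+1)\ell$ consecutive steps contain $d+1$ consecutive probes and at least two copies of each shielding regressor. The first and last of these probes have the same index $j_i=j_*$ and opposite signs. Every other index in $\{2,\dots,d+1\}$ occurs once.

Let $u\in\mathbb R^n$. Define $t_{j_*}\triangleq u_{j_*}+u_n$, and define $t_{j_i}\triangleq v_i^{\rm T}u$ for the other probes. Summing over the window gives

$$\frac3\beta\sum_k\|\phi_ku\|^2\ge2\delta^2u_1^2+\sum_{j=2}^{d+1}t_j^2+2\sum_{j=d+2}^nu_j^2.\tag{15}$$

For $2\le j\le d+1$, we have $u_j^2\le3(t_j^2+u_n^2+\delta^2u_1^2)$. Since $3d\delta^2\le1$,

$$\delta^2\sum_{j=2}^{d+1}u_j^2\le\sum_{j=2}^{d+1}t_j^2+u_n^2+\delta^2u_1^2.$$

Hence the right side of (15) is at least $\delta^2\|u\|^2$. ∎

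### 4.2 Stagnation of the Parameter Estimate

Define

$$a\triangleq\frac{3\delta^2(1-\lambda_0)}{\lambda_0\beta},\qquad b\triangleq\delta^2\Big[d\ell\varepsilon+\frac{4(\varepsilon+\beta\lambda^{d\ell_0})}{(1-\lambda)^2}\Big],\qquad w_0\triangleq e_1-\delta\sum_{j=2}^{d+1}e_j,\tag{16}$$

and let $\pi_k\triangleq e_1^{\rm T}P_ke_1$. Theorem 1 bounds the progress that any algorithm of the form (8) makes on the first parameter.

**Theorem 1 (Stagnation).** *Apply (4) to the slow sequence, with any $\bar R_k$ satisfying (8). Let $R_0\preceq\frac{\beta}{1-\lambda}I_n$ and $x_0=w_0$. Then, for all integers $J\ge1$ and $0\le k\le J\ell$,*

$$|e_1^{\rm T}x_k-1|\le\sqrt{Jb\,(\pi_0+Ja)}.$$

**Proof.** By (8), $R_{k+1}$ is bounded above by the SIFt-RLS update of $R_k$. Applying (7) one step at a time gives $R_k\preceq\frac{\beta}{1-\lambda}I_n$ for all $k$.

Extend $w_0$ to a sequence as follows. If $k$ is the last erasing step of a block $i\ge d$, then $w_{k+1}$ is $w_k$ with the sign of entry $j_i$ reversed. Otherwise, $w_{k+1}=w_k$. Then $w_{k+1}-w_k\in S_k$ for all $k$. Moreover, $\bar\phi_kw_{k+1}=0$ at shielding and probing steps, and $\|\bar\phi_kw_{k+1}\|^2=d\varepsilon\delta^2$ at erasing steps.

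We prove two claims, in which $k$ is a multiple of $\ell$ and $k\le k'\le k+J\ell$.

***Claim 1:*** *If $x_k=w_k$, then $\|x_{k'}-w_{k'}\|_{R_{k'}}^2+\sum_{t=k}^{k'-1}h_t\le Jb$.*

***Proof of Claim 1:*** Consider the sign reversal in a block $i\ge d$, and let $r_t\triangleq e_{j_i}^{\rm T}R_te_{j_i}$. Strictly between the probe of block $i-d$ and this reversal, there are $d\ell_0-1$ erasing steps, each with $r_{t+1}\le\lambda r_t+\varepsilon$. At the other intervening steps, $\bar\phi_te_{j_i}=0$, so $r_{t+1}\le r_t$. At the reversal, therefore,

$$\frac{\lambda}{1-\lambda}\|w_{t+1}-w_t\|_{R_t}^2\le\frac{4\lambda\delta^2}{1-\lambda}\cdot\frac{\beta\lambda^{d\ell_0-1}+\varepsilon}{1-\lambda}.$$

Thus the last two terms in Lemma 2 sum to at most $b$ over each block. Summing that lemma proves the claim. □

***Claim 2:*** *For any $x_k$, we have $|e_1^{\rm T}(x_{k'}-x_k)|^2\le(\pi_k-\pi_{k'}+Ja)\sum_{t=k}^{k'-1}h_t$.*

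***Proof of Claim 2:*** By (8), and by (6) with $\lambda_0$ in place of $\lambda$,

$$e_1^{\rm T}\bar P_te_1-\pi_t\le\frac{1-\lambda_0}{\lambda_0}(\bar\phi_te_1)^{\rm T}(\bar\phi_tR_t\bar\phi_t^{\rm T})^{-1}\bar\phi_te_1.$$

The right side vanishes except at probes. At a probe, the preceding step ensures that $R_t\succeq\frac\beta3e_ne_n^{\rm T}$. Hence $v_i^{\rm T}R_tv_i\ge\beta/3$, and the right side is at most $a$. It follows that

$$\sum_{t=k}^{k'-1}e_1^{\rm T}(\bar P_t-P_{t+1})e_1\le\pi_k-\pi_{k'}+Ja.$$

Now use (10) and the Cauchy–Schwarz inequality. □

The theorem follows from the two claims with initial step $0$. ∎

In particular, fix $\delta,\lambda_0,\lambda$, and let $R_0=\beta I_n$. Then the error stays above $1/2$ for a number of blocks of order $(\ell\varepsilon/\beta+\lambda^{d\ell})^{-1/2}$. Proposition 3 shows that, for SIFt-RLS, the slowness persists asymptotically and is not removed by any choice of $R_0$.

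**Proposition 3.** *Let $3d\delta^2\le1$ and $\lambda_0=\lambda$. For every positive-definite $R_0$, the rate of SIFt-RLS on the slow sequence satisfies $\mu\le C\max\{\sqrt{ab}/\ell,\ ab\}$.*

**Proof.** See Appendix C. ∎

## 5 Convergence Rate of SIFt-RLS

This section gives rates that hold for every admissible sequence and then matches them with the slow sequence. All results hold for every positive-definite $R_0$.

### 5.1 Guaranteed Rates

To begin, Theorem 2 gives an explicit rate. Its second term does not depend on $\varepsilon$. The reason is that each step can forget only a factor $\lambda^p$ of $\det R_k$, which limits how often $G_k$ can be large.

**Theorem 2.** *Let $(\phi_k)$ be admissible, and let $M\triangleq\lceil N/(p+1)\rceil$. Then*

$$\mu\ge\frac{(1-\lambda)\alpha}{16N^3\beta}\max\bigg\{\sqrt{\frac{\lambda\varepsilon}{\beta}},\ \frac{\lambda^{pM/2}}{2+2pM\log(1/\lambda)}\bigg\}.\tag{17}$$

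**Proof.** Let $x_0\ne0$. Since $x_{k+1}=P_{k+1}\bar R_kx_k$, all $V_k$ are positive. Apply Lemma 4 with $L=N-M\le pM$. Multiplying (13) and (14) gives

$$V_{k+M}\le V_k\le\|x_k\|\|z_k\|\le\frac{2N^2B\sqrt{K_k}}{\alpha}(V_{k-L}-V_{k+M}).$$

Since $\alpha\le N\beta$, $K_k\ge1$, and $\log(1+u)\ge u/2$ for $0\le u\le1$,

$$\log\frac{V_{k-L}}{V_{k+M}}\ge\frac{\alpha}{4N^2B\sqrt{K_k}}.$$

Sum over $k$. Each step lies in at most $N$ windows, and $\varepsilon\|x_k\|^2\le V_k$ for $k\ge k_0$. Therefore,

$$\mu\ge\frac{\alpha}{8N^3B}\liminf_{T\to\infty}\frac1T\sum_{k=k_0+L}^{T}K_k^{-1/2}.\tag{18}$$

The bound $K_k\le\beta/(\lambda\varepsilon)$ gives the first term of (17).

Next, (6) implies $\prod_{i<T}g_i\le\lambda^{-pT}\det R_T/\det R_0$, and $\det R_T$ is bounded. Hence the averages of the nonnegative numbers $\log G_k$ have upper limit at most $A\triangleq pM\log(1/\lambda)$. By Markov's inequality, the steps with $\log G_k\le A+1$ have lower density at least $1/(A+1)$. At these steps,

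$$K_k^{-1/2}\ge e^{-(A+1)/2}\ge\tfrac12\lambda^{pM/2}.$$

Substituting into (18) gives the second term. ∎

When $p\ge n-1$, the determinant argument does not give the correct exponent. The slow sequence reserves one parameter to stagnate and another for shielding, which leaves $n-2$ to be erased. Theorem 3 shows that no other sequence achieves a larger exponent.

**Theorem 3.** *Let $n\ge2$, $p\ge1$, and $\alpha\le\beta$. For every admissible sequence,*

$$\mu\ge c\Big(\frac{\alpha}{N\beta}\Big)^{n+9}\lambda^{\frac{(n-2)N}{2n-2}}.$$

*In particular, if $n=2$, then the time constant is at most $C(N\beta/\alpha)^{11}$, uniformly in $\varepsilon$.*

**Proof.** See Appendix D. ∎

### 5.2 Worst-Case Rate

We now combine the preceding bounds to obtain the main result.

**Theorem 4 (Worst-case rate).** *Let $n\ge3$, $p\ge1$, $N\ge n^2$, $0<\alpha\le\beta/(9n)$, and $0<\varepsilon\le\beta/3$. Define $d\triangleq\min\{p,n-2\}$ and*

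$$\Gamma\triangleq\frac\alpha\beta\max\Big\{\sqrt{\varepsilon/\beta},\ \lambda^{\frac{dN}{2d+2}}\Big\}.$$

*Then the following statements hold, with constants depending only on $n$ and $\lambda$:*

1. *There is a periodic admissible sequence with $\mu\le C\Gamma$. Hence $\mu_*\le C\Gamma$.*
2. *If $p\le n-2$, then $\mu_*\ge cN^{-4}\Gamma$.*
3. *If $p\ge n-1$, then $\mu_*\ge c\,(\alpha/(N\beta))^{n+9}\,\Gamma$.*

**Proof.** Statement 2 follows from Theorem 2. Statement 3 follows from Theorem 3 and the first term of (17).

For statement 1, take the slow sequence with

$$\delta^2=\frac{3\alpha}{\beta},\qquad\ell=\min\Big\{\Big\lfloor\frac{N}{d+1}\Big\rfloor,\ n+\Big\lceil\log_\lambda\frac\varepsilon\beta\Big\rceil\Big\}.$$

Then $\ell\ge n$, and the sequence is admissible by Proposition 2. Let $\gamma\triangleq\Gamma\beta/\alpha\le1$. For either value of $\ell$, we have $\lambda^{d\ell_0}\le C\gamma^2$. Thus (16) gives

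$$ab\le C(\alpha/\beta)^2(\ell\varepsilon/\beta+\gamma^2).$$

Since $\varepsilon/\beta\le\gamma^2$, it follows that $\sqrt{ab}/\ell\le C\Gamma$. Since $\ell\le C\sqrt{\beta/\varepsilon}$, it also follows that $ab\le C\Gamma$. Proposition 3 completes the proof. ∎

Corollary 1 isolates the exact exponent in the window length. It equals $1/4$ for scalar measurements in every dimension $n\ge3$, and it tends to $1/2$ as $d$ grows.

**Corollary 1.** *Fix $n\ge2$, $p\ge1$, $\lambda\in(0,1)$, and $0<\alpha\le\beta/(9n)$. With $d\triangleq\min\{p,n-2\}$,*

$$\lim_{N\to\infty}\frac1N\log_\lambda\Big(\inf_{0<\varepsilon\le\beta/3}\mu_*\Big)=\frac{d}{2d+2}.$$

**Proof.** For $n\ge3$, apply Theorem 4. For $n=2$, alternating $\sqrt\beta e_1^{\rm T}$ and $\sqrt\beta e_2^{\rm T}$ gives an admissible sequence, so $\mu_*\le\log(1/\lambda)$ by Lemma 3. Theorem 3 gives a polynomial lower bound. ∎

Raising $\varepsilon$ removes the exponential slowdown, but it may also remove the excitation. Corollary 2 gives the best result attainable by tuning $\varepsilon$ when only the unfiltered regressors are known to be persistently exciting.

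**Corollary 2.** *Let $n\ge3$, $N\ge n^2$, and $\lambda^{N/2}\le\alpha/\beta\le1/(9n)$. Let $\hat\mu(\varepsilon)$ be the infimum of $\mu$ over all sequences $(\phi_k)\subset\mathbb R^{p\times n}$ that have upper bound $\beta$ and are persistently exciting with lower bound $\alpha$ and window $N$. Then*

$$cN^{-7/2}(\alpha/\beta)^{3/2}\le\sup_{\varepsilon>0}\hat\mu(\varepsilon)\le C(\alpha/\beta)^{3/2}.$$

**Proof.** We have $\bar\phi_k^{\rm T}\bar\phi_k\succeq\phi_k^{\rm T}\phi_k-\varepsilon I_n$. For $\varepsilon=\alpha/(2N)$, the filtered sequence therefore has lower bound $\alpha/2$, and Theorem 2 gives the left inequality.

If $\varepsilon>\alpha$, the sequence that cycles through $\sqrt\alpha e_1^{\rm T},\dots,\sqrt\alpha e_n^{\rm T}$ is truncated entirely, so $\hat\mu(\varepsilon)\le0$. If $\varepsilon\le\alpha$, then $\Gamma\le(\alpha/\beta)^{3/2}$ because $d/(2d+2)\ge1/4$. Statement 1 of Theorem 4 then gives the right inequality. ∎

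## 6 Numerical Example

We consider $n=3$ parameters and scalar measurements, with $\lambda=0.5$, $R_0=I_3$, and $x_0=[1\ \ {-1}\ \ 0]^{\rm T}$. Take the slow sequence with $\beta=3$ and $\delta=1$. Each block consists of

$$[0\ \ \sqrt\varepsilon\ \ 0]\ \text{ repeated }\ell-2\text{ times},\qquad[0\ \ 0\ \ 1],\qquad[\pm1\ \ 1\ \ 1],$$

where the sign alternates between blocks, starting with $+$. Over any $N=2\ell$ consecutive steps,

$$\sum_k(\phi_ku)^2\ge2u_1^2+2(u_2+u_3)^2+2u_3^2\ge(3-\sqrt5)\|u\|^2.$$

The excitation is thus well conditioned, with $\beta/\alpha<4$. In (16), $a=1$ and $b=(\ell+16)\varepsilon+48\cdot2^{2-\ell}$.

Table 1 compares SIFt-RLS with exponential forgetting (EF, $\lambda=0.5$) and no forgetting (NF). The entries are evaluations of Proposition 1 and Theorem 1. They are bounds in exact arithmetic, not simulation results.

**Table 1.** Error bounds on identical noise-free data.

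| $N$ | $\varepsilon$ | EF: error norm below $0.1$ | NF: error norm below $0.1$ | SIFt: error norm above $0.9$ |
|---|---|---|---|---|
| $50$ | $10^{-6}$ | $k\ge54$ | $k\ge950$ | $k\le350$ |
| $74$ | $10^{-10}$ | $k\ge78$ | $k\ge1{,}406$ | $k\le44{,}400$ |
| $100$ | $10^{-14}$ | $k\ge104$ | $k\ge1{,}900$ | $k\le5{,}000{,}000$ |

Since $\lambda R_k\preceq\bar R_k\preceq R_k$, the forgetting step of SIFt-RLS lies between those of EF and NF. The last two rows show that it can nevertheless converge far more slowly than both.

## 7 Conclusion

This work determines the worst-case noise-free convergence rate of SIFt-RLS up to polynomial factors, in the parameter range of Theorem 4. With three or more parameters, the rate follows a square-root law in the truncation threshold until it reaches a floor that is exponentially small in the persistency window. The stability theorem of [10] therefore cannot be strengthened to a rate that is independent of $\varepsilon$ and polynomial in $1/N$. By Theorem 1, varying the forgetting factors within a fixed compact subinterval of $(0,1)$ does not remove the stagnation.

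The results also bear on tuning. A small threshold and an aggressive forgetting factor are both recommended in [10], and the slowdown arises from their combination. By Theorem 2, either $\varepsilon=\alpha/(2N)$ or $\lambda=e^{-1/N}$ restores a polynomial rate. The exact polynomial factors in Theorem 4 remain open, including the dependence on $\alpha/\beta$ when $p\ge n-1$.

## A Useful Matrix Lemmas

Both lemmas are classical. The second is a weak form of Perron's theorem on difference equations.

**Lemma A.1.** *If $A\in\mathbb R^{n\times n}$ satisfies $\|A\|\le1$ and $\|A^n\|\ge1/2$ in some induced norm, then $\rho(A)\ge1/(3n)$.*

**Proof.** The Cayley–Hamilton theorem gives $\|A^n\|\le\sum_{j=1}^n\binom nj\rho(A)^j\le e^{n\rho(A)}-1$, and $\log(3/2)>1/3$. ∎

**Lemma A.2.** *Let $A_j\to A$, where each $A_j\in\mathbb R^{n\times n}$ is nonsingular, and let $0<r<\rho(A)$. Then there exists $x$ such that $\|A_j\cdots A_1x\|\ge r^j$ for all large $j$.*

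**Proof.** Split $x=x_++x_-$ according to the invariant subspaces of $A$ for the eigenvalues of modulus $\rho(A)$ and for the remaining eigenvalues. Choose $r<r_1<r_2<\rho(A)$ and norms on these subspaces such that $\|Ax_+\|\ge r_2\|x_+\|$ and $\|Ax_-\|\le r_1\|x_-\|$. For all $j$ beyond some $j_0$, the matrix $A_j$ preserves the cone $\|x_-\|\le\|x_+\|$ and, on this cone, multiplies $\|x_+\|$ by at least $(r_1+r_2)/2$. By nonsingularity, $x$ can be chosen so that $A_{j_0}\cdots A_1x$ is a nonzero vector in the cone. ∎

## B Proofs for the Error Dynamics

**Proof of Lemma 3.** By (7), both sequences are bounded above by $B'I_n$ for some $B'\ge\alpha$. Suppose that $R_k\succeq tR_k'$, where $0\le t\le1$. By (5), $R_k^\perp\succeq t(R_k')^\perp$. Since $\bar R_k=\lambda R_k+(1-\lambda)R_k^\perp$,

$$R_{k+1}-tR_{k+1}'\succeq\lambda(R_k-tR_k')+(1-t)\bar\phi_k^{\rm T}\bar\phi_k\succeq0.$$

Iterating $N$ times gives

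$$R_{k+N}-tR_{k+N}'\succeq(1-t)\alpha\lambda^NI_n\succeq(1-t)\frac{\alpha\lambda^N}{B'}R_{k+N}'.$$

Starting from $t=0$, we can thus shrink $1-t$ by a fixed factor every $N$ steps. The same holds with the two sequences interchanged, so $R_k-R_k'\to0$.

The case $t=0$ also gives $R_k\succeq\alpha\lambda^NI_n$ for $k\ge N$. Admissibility implies $\varepsilon\le\beta$, so the rest of (12) follows from (7) applied to $R_0'=\frac{\beta}{1-\lambda}I_n$.

Finally, by (6), the map $x_0\mapsto x_k$ has determinant at least $\lambda^{nk}\det R_0/\det R_k$. Its norm is therefore at least a fixed multiple of $\lambda^k$. The same is true of one of its columns for infinitely many $k$, and so $\mu\le\log(1/\lambda)$. ∎

**Proof of Lemma 4.** Let $i\in[k-L,k+M-1]$. By (9), the terms $f_j+h_j$ sum to $D$ over this window. Since

$$f_i=(1-\lambda)(\bar\phi_iz_i)^{\rm T}(\bar\phi_iR_i\bar\phi_i^{\rm T})^{-1}\bar\phi_iz_i$$

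and $\|\bar\phi_iR_i\bar\phi_i^{\rm T}\|\le\beta B$, we have $\|\bar\phi_iz_i\|^2\le B^2D/2$. Also, $\|z_{j+1}-z_j\|^2=\|F_jx_j\|^2\le Bf_j$. Thus $\|z_t-z_i\|^2\le NBD$ for $t\in[k-L,k+M]$. Using $\beta\le B/2$,

$$\|\bar\phi_iz_t\|\le B\sqrt{D/2}\,(1+\sqrt N)\le B\sqrt{2ND}.$$

Squaring and summing over $i$ proves (13) for every such $t$.

Next, $x_k-x_{i+1}=\pm\sum_{j\in\mathcal J}\Delta_j$, where $\mathcal J=[i+1,k-1]$ if $i<k$ and $\mathcal J=[k,i]$ if $i\ge k$. We check that $\bar\phi_i^{\rm T}\bar\phi_i\preceq K_k\bar R_j$ for all $j\in\mathcal J$. The bound with $\beta/(\lambda\varepsilon)$ follows from (12). If $i<k$, then

$$\bar R_j\succeq\lambda^{j-i}R_{i+1}\succeq\lambda^{j-i}\bar\phi_i^{\rm T}\bar\phi_i,\tag{19}$$

where $j-i\le L$. If $i\ge k$, note that the eigenvalues of $\bar P_tR_{t+1}$ are at least $1$ and have product $g_t$. Thus $R_{t+1}\preceq g_t\bar R_t\preceq g_tR_t$ for all $t$, and

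$$\bar\phi_i^{\rm T}\bar\phi_i\preceq R_{i+1}\preceq g_i\cdots g_j\bar R_j\preceq G_k\bar R_j.$$

Since $K_k\ge1$, it follows that

$$\|\bar\phi_ix_k\|\le\sqrt{K_k}\Big(\|\bar\phi_ix_{i+1}\|+\sum_{j\in\mathcal J}\|\Delta_j\|_{\bar R_j}\Big)\le\sqrt{(N+1)K_kD}.$$

Squaring and summing over $i$ proves (14). ∎

## C Proof of Proposition 3

If $8dn\sqrt{ab}>1$, then $\mu\le\log(1/\lambda)\le Cab$ by Lemma 3. We therefore assume that $8dn\sqrt{ab}\le1$.

By (7), the continuous map $R_0\mapsto R_{2d\ell}$ sends the compact convex set of symmetric matrices $R$ with $\frac{\varepsilon}{1-\lambda}I_n\preceq R\preceq\frac{\beta}{1-\lambda}I_n$ into itself. Brouwer's theorem yields a periodic sequence $(R_k)$. For this sequence, let $R\triangleq R_{d\ell}$ and $\pi\triangleq e_1^{\rm T}R^{-1}e_1$, and let $\Phi$ be the error transition matrix from step $d\ell$ to step $3d\ell$. By (9), the induced norm $\|\Phi\|_R$ is at most $1$.

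We apply the two claims in the proof of Theorem 1 over $m$ periods starting at step $d\ell$, so that $J=2dm$. The reference vector equals $w_0$ at both ends. Since $\sum_th_t$ is at most the initial value of $V$, we obtain

$$\|\Phi^mw_0-w_0\|_R^2\le Jb,\qquad|e_1^{\rm T}(\Phi^mx-x)|^2\le Ja\|x\|_R^2\quad\text{for all }x.$$

Note that $|e_1^{\rm T}x|\le\sqrt\pi\|x\|_R$ for all $x$. In particular, $\|w_0\|_R^2\ge1/\pi$, so the first inequality gives $\|\Phi^m\|_R\ge1-\sqrt{Jb\pi}$. Taking $x=R^{-1}e_1$ in the second gives

$$\pi\|\Phi^m\|_R\ge e_1^{\rm T}\Phi^mx\ge\pi-\sqrt{Ja\pi}.$$

Since $\min\{b\pi,a/\pi\}\le\sqrt{ab}$, it follows that, for all $m\ge1$,

$$\|\Phi^m\|_R\ge1-\big(2dm\sqrt{ab}\big)^{1/2}.$$

Let $m_0\triangleq\lfloor1/(8dn\sqrt{ab})\rfloor\ge1$. Lemma A.1 applies to $\Phi^{m_0}$ and gives

$$-\log\rho(\Phi)\le\frac{\log(3n)}{m_0}\le16dn\log(3n)\sqrt{ab}.$$

Finally, let $R_0$ be arbitrary. By Proposition 2 and Lemma 3, the transition matrices over successive periods starting at step $d\ell$ converge to $\Phi$. All transition matrices are nonsingular, so Lemma A.2 gives

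$$\mu\le-\frac{\log\rho(\Phi)}{2d\ell}\le\frac{8n\log(3n)\sqrt{ab}}{\ell}.\qquad∎$$

## D Proof of Theorem 3

The proof has two parts. We first show that, while $V_k$ is nearly constant, $R_k$ can have only one large eigenvalue. We then show that a regularized norm of $z_k$ must consequently grow geometrically, which cannot continue for long.

Multiplying $R_0$, $\phi_k^{\rm T}\phi_k$, $\alpha$, $\beta$, and $\varepsilon$ by a common factor does not change the error dynamics. We may therefore assume that $B=1$, so that $\alpha\le\beta\le1/2$. In this appendix,

$$\chi\triangleq\frac N\alpha\ge2N,\qquad M\triangleq\Big\lceil\frac{N}{n-1}\Big\rceil,\qquad L\triangleq(n-2)M,\qquad\omega\triangleq\lambda^{L/2}.$$

Note that $L+M\ge N$ and $L\le nN$.

Consider a nonzero solution on an interval $[k_1,k_2]$, where $k_1\ge k_0$ and $k_2-k_1\ge N$. Scale the solution so that $V_{k_2}=1$, and assume that $D\triangleq V_{k_1}-1\le1$. We begin with two lemmas.

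**Lemma D.1.** *If $[k-L,k+L]\subset[k_1,k_2]$, then*

$$\boldsymbol\lambda_2(R_k)\min_{k\le t\le k+L}\|x_t\|^2\le C\chi^n(1+D/\omega^2).$$

**Proof.** Let $m\triangleq\boldsymbol\lambda_2(R_k)\le1$, and let $\mathcal U$ be spanned by orthonormal eigenvectors for the two largest eigenvalues of $R_k$. Define

$$\nu\triangleq\frac{\sqrt2+\sqrt{LD}/\omega}{\sqrt m},\qquad\vartheta\triangleq\frac{\nu}{\min_{k\le t\le k+L}\|x_t\|}.$$

It suffices to show that $\vartheta^2\ge4^{-n}\chi^{1-n}$. We may thus assume that $\vartheta<\chi^{-1/2}$.

Let $t\in[k,k+L]$, and let $u\in\mathcal U$ be a unit vector. Then $R_k\succeq muu^{\rm T}$, and $\bar R_j\succeq\omega^2muu^{\rm T}$ for $k\le j<t$. Writing $x_t=x_k+\sum_{j=k}^{t-1}\Delta_j$ and using $V_k\le2$ gives

$$|u^{\rm T}x_t|\le\nu.\tag{20}$$

Similarly, for $t-L\le i<t$, writing $x_t=x_{i+1}+\sum_{j=i+1}^{t-1}\Delta_j$ and using (19) gives

$$\|\bar\phi_ix_t\|\le\sqrt{LD}/\omega\le\nu.\tag{21}$$

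For $j=0,\dots,n-2$, let $t_j\triangleq k+jM$ and $\hat x_j\triangleq x_{t_j}/\|x_{t_j}\|$. Let $j\le n-3$. By persistent excitation, the $N$ steps ending at $t_{j+1}-1$ contain a step $i$ with $\|\bar\phi_i\hat x_j\|\ge\chi^{-1/2}$. This window starts no earlier than $t_j-L$, so (21) forces $i\ge t_j$. Define $\psi_j\triangleq\bar\phi_i^{\rm T}\bar\phi_i\hat x_j/\|\bar\phi_i\hat x_j\|$. For $l>j$, we have $t_l-L\le i<t_l$, so (21) applies at $t_l$. Hence

$$\|\psi_j\|\le1,\qquad\psi_j^{\rm T}\hat x_j\ge\chi^{-1/2},\qquad|\psi_j^{\rm T}\hat x_l|\le\vartheta\quad\text{for }l>j.\tag{22}$$

With $\psi_{n-2}\triangleq\hat x_{n-2}$, (22) also holds for $j=n-2$.

Since $\dim\mathcal U^\perp=n-2$, there exist coefficients with $\sum_l|\gamma_l|=1$ such that $w\triangleq\sum_{l=0}^{n-2}\gamma_l\hat x_l\in\mathcal U$. By (20), $\|w\|\le\vartheta$. Multiplying by $\psi_j^{\rm T}$ and using (22),

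$$|\gamma_j|\le\sqrt\chi\Big(2\vartheta+\sum_{l<j}|\gamma_l|\Big).$$

Induction on $j$ gives $1\le2\vartheta(1+\sqrt\chi)^{n-1}\le2^n\chi^{(n-1)/2}\vartheta$, as required. ∎

For $s>0$, define

$$\xi_t\triangleq(R_t+sI_n)^{-1}z_t,\qquad\bar\xi_t\triangleq(\bar R_t+sI_n)^{-1}z_{t+1},$$

$$\zeta_t\triangleq z_t^{\rm T}\xi_t,\qquad\bar\zeta_t\triangleq z_{t+1}^{\rm T}\bar\xi_t,\qquad\kappa_t\triangleq\bar\zeta_t-\zeta_{t+1}.$$

We write $\zeta_t(s)$ when $s$ varies. Lemma D.2 shows that $\zeta_t$ is nearly nondecreasing in $t$ when the second eigenvalue is much smaller than $s$.

**Lemma D.2.** *For all $s>0$ and $t\ge0$,*

$$\bar\zeta_t\ge\zeta_t-f_t+s\|\bar\xi_t-\xi_t\|^2,\tag{23}$$

$$\kappa_t\ge s\|\xi_{t+1}-\bar\xi_t\|^2+\|\bar\phi_t\xi_{t+1}\|^2,\tag{24}$$

$$\kappa_t\le\frac{2f_t}{1-\lambda}+\frac{2\boldsymbol\lambda_2(R_{t+1})}{s}\bar\zeta_t.\tag{25}$$

**Proof.** Define

$$\Psi(\xi)\triangleq2z_{t+1}^{\rm T}\xi-\|\xi\|_{\bar R_t+sI_n}^2=\bar\zeta_t-\|\xi-\bar\xi_t\|_{\bar R_t+sI_n}^2.$$

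Since $z_{t+1}=z_t-F_tx_t$, we have $\Psi(\xi_t)=\zeta_t+\|\xi_t-x_t\|_{F_t}^2-f_t$. This gives (23). Likewise, $\Psi(\xi_{t+1})=\zeta_{t+1}+\|\bar\phi_t\xi_{t+1}\|^2$, which gives (24).

If $q_t=0$, then $\kappa_t=0$ and (25) holds. Otherwise, let $W\triangleq(\bar R_t+sI_n)^{-1}$ and $z\triangleq z_{t+1}$. By the matrix inversion lemma,

$$\kappa_t=z^{\rm T}W\bar\phi_t^{\rm T}(I_{q_t}+\bar\phi_tW\bar\phi_t^{\rm T})^{-1}\bar\phi_tWz=\max_v\frac{(v^{\rm T}Wz)^2}{1+v^{\rm T}Wv},\tag{26}$$

where $v$ ranges over the images of unit vectors under $\bar\phi_t^{\rm T}$. Fix such a $v$. Then $v\in S_t$ and $vv^{\rm T}\preceq\bar\phi_t^{\rm T}\bar\phi_t$.

Let $r\triangleq\boldsymbol\lambda_1(\bar R_t)$, with unit eigenvector $u$, and let $\Pi\triangleq I_n-uu^{\rm T}$. Write $W=(r+s)^{-1}I_n+E$, where

$$0\preceq E\preceq W,\qquad E\preceq\frac{r}{s(r+s)}\Pi.$$

We bound the two resulting parts of $v^{\rm T}Wz$.

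First, $v^{\rm T}z=\lambda v^{\rm T}R_t^\parallel x_t$ and $\lambda\|v\|_{R_t^\parallel}^2=\|v\|_{\bar R_t}^2\le r\|v\|^2$. The Cauchy–Schwarz inequality gives

$$\frac{(v^{\rm T}z)^2}{(r+s)^2}\le\frac{f_t}{1-\lambda}\cdot\frac{r\|v\|^2}{(r+s)^2}\le\frac{f_t}{1-\lambda}v^{\rm T}Wv.\tag{27}$$

Second, let $m\triangleq\boldsymbol\lambda_2(R_{t+1})$. The two largest eigenvalues of $ruu^{\rm T}+vv^{\rm T}$ have product $r\|\Pi v\|^2$ and sum $r+\|v\|^2$. Since $ruu^{\rm T}+vv^{\rm T}\preceq R_{t+1}$, the smaller one is at most $m$. Hence

$$r\|\Pi v\|^2\le m(r+\|v\|^2)\le m(r+s)(1+v^{\rm T}Wv),$$

and therefore

$$(v^{\rm T}Ez)^2\le(v^{\rm T}Ev)(z^{\rm T}Ez)\le\frac ms(1+v^{\rm T}Wv)\bar\zeta_t.\tag{28}$$

Substituting (27) and (28) into (26) proves (25). ∎

**Proof of Theorem 3.** Let $\eta\in(0,1/4]$ be sufficiently small, depending only on $n$ and $\lambda$. Until $\eta$ is fixed, the constants $C$ do not depend on it. Define

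$$\tau\triangleq\eta\chi^{-2},\qquad\zeta_*\triangleq\eta\chi^{-n-3}\omega,$$

and suppose that

$$D\le\tau\zeta_*.\tag{29}$$

We will bound $k_2-k_1$.

For $t\in[k_1,k_2]$, the function $s\mapsto\zeta_t(s)$ decreases strictly from $V_t\ge1$ to $0$, while $s\zeta_t(s)$ is nondecreasing. Let $s_t$ be the solution of $\zeta_t(s_t)=\zeta_*$. If $s\le\boldsymbol\lambda_n(R_t)$, then $\zeta_t(s)\ge1/2>\zeta_*$. Moreover, applying (13) to a window inside $[k_1,k_2]$ gives $s_t\zeta_*\le\|z_t\|^2\le\chi^2D\le\zeta_*$. Together with (12), these bounds yield

$$\alpha\lambda^N\le s_t\le1.\tag{30}$$

***Claim:*** *If $[k-L,k+N+L]\subset[k_1,k_2]$, then $s_t\ge(1+\tau)s_k$ for some $t\in[k+1,k+N+L]$.*

***Proof of Claim:*** Suppose not, and fix $s=s_k$. For all $t\in[k,k+N+L]$,

$$\zeta_t(s)\le(1+\tau)\zeta_t\big((1+\tau)s\big)\le(1+\tau)\zeta_*\le2\zeta_*\le\tfrac12.\tag{31}$$

First, we bound the second eigenvalue. By the Cauchy–Schwarz inequality, $V_t^2\le(V_t+s\|x_t\|^2)\zeta_t$. Since $V_t\ge1$, (31) implies $\|x_t\|^2\ge1/(4s\zeta_*)$. Lemma D.1 and $D\le\omega\le1$ then give

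$$m\triangleq\max_{k\le t\le k+N}\boldsymbol\lambda_2(R_t)\le C\chi^n(1+1/\omega)\zeta_*s\le C\eta\chi^{-3}s.\tag{32}$$

Second, we show that $\boldsymbol\lambda_1(R_{t_*})\le s$ for some $t_*\in[k,k+N]$. Assume otherwise. Let $u_t$ be a unit eigenvector for $\boldsymbol\lambda_1(R_t)$, and let $\Pi_t\triangleq I_n-u_tu_t^{\rm T}$. For $k\le t<k+N$,

$$\Pi_{t+1}\big(\lambda su_tu_t^{\rm T}+\bar\phi_t^{\rm T}\bar\phi_t\big)\Pi_{t+1}\preceq\Pi_{t+1}R_{t+1}\Pi_{t+1}\preceq mI_n.$$

Thus $\|\bar\phi_t\Pi_{t+1}\|$ and $\|\Pi_{t+1}-\Pi_t\|=\|\Pi_{t+1}u_t\|$ are both at most $\sqrt{m/(\lambda s)}$. Since $\|\bar\phi_t\|\le1$, it follows that $\|\bar\phi_t\Pi_k\|\le2N\sqrt{m/(\lambda s)}$. As $n\ge2$, we have $\Pi_k\ne0$, so persistent excitation and (32) give

$$\alpha\le\frac{4N^3m}{\lambda s}\le C\eta\alpha^3.$$

This is false for small $\eta$, so $t_*$ exists.

Third, we show that $\xi_t$ moves little. For small $\eta$, we have $m/s\le1/4$. Substituting $\bar\zeta_t=\zeta_{t+1}+\kappa_t$ into (25) gives $\kappa_t\le Cf_t+4(m/s)\zeta_{t+1}$. By (29), (31), and (32),

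$$\sum_{t=k}^{k+N-1}(f_t+\kappa_t)\le C\tau\zeta_*.$$

By (23), $\zeta_{t+1}-\zeta_t\ge s\|\bar\xi_t-\xi_t\|^2-f_t-\kappa_t$. Summing this inequality and using $\zeta_k=\zeta_*$, (24), and (31), we obtain

$$\zeta_{t_*}\ge(1-C\tau)\zeta_*,\tag{33}$$

$$\sum_{t=k}^{k+N-1}\Big(s\|\bar\xi_t-\xi_t\|^2+s\|\xi_{t+1}-\bar\xi_t\|^2+\|\bar\phi_t\xi_{t+1}\|^2\Big)\le C\tau\zeta_*.\tag{34}$$

Finally, since $s\le1$ and $\|\bar\phi_t\|\le1$, (34) implies that, for $k\le t<k+N$,

$$\sqrt s\,\|\bar\phi_t\xi_{t_*}\|\le\|\bar\phi_t\xi_{t+1}\|+\sqrt s\,\|\xi_{t+1}-\xi_{t_*}\|\le C\sqrt{N\tau\zeta_*}.$$

Squaring, summing over $t$, and using persistent excitation gives

$$s\|\xi_{t_*}\|^2\le\frac{CN^2\tau\zeta_*}{\alpha}\le C\eta\zeta_*.$$

Since $R_{t_*}\preceq sI_n$, it follows that $\zeta_{t_*}\le2s\|\xi_{t_*}\|^2\le C\eta\zeta_*$. For small $\eta$, this contradicts (33). □

Now fix $\eta$, and apply the claim repeatedly, starting at $k_1+L$. By (30), the number of possible applications is at most

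$$\frac{\log(1/\alpha)+N\log(1/\lambda)}{\log(1+\tau)}\le C\chi^3.$$

Each application advances at most $N+L\le C\chi$ steps. Hence (29) implies $k_2-k_1\le C\chi^4$.

Consequently, there is an integer $H\le C\chi^4$ such that $V_k\ge(1+\tau\zeta_*)V_{k+H}$ for all $k\ge k_0$. By (12),

$$\mu\ge\frac{\log(1+\tau\zeta_*)}{2H}\ge c\chi^{-n-9}\omega.$$

In the original units, $\chi=2N\beta/((1-\lambda)\alpha)$. Since $\omega\ge\lambda^{n/2}\lambda^{(n-2)N/(2n-2)}$, the theorem follows. ∎
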